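\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Number of Classifiers Needed to Match the Shapley Value for Anomaly Localization: Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blum, Fang and Freytag recently showed that, for independent sensors and log-density classifiers, one of the $2^N-1$ terms in the Shapley value localizes anomalies as well as all of them together. We determine how far this saving extends to dependent sensors. For Gaussian data with $N\ge29$ and almost every covariance, exactly $\binom N2$ multi-sensor terms are necessary and sufficient for a linear combination of terms to reproduce the Shapley test. The lower bound holds even when the subsets and their weights are tailored to the covariance. We then give a Gaussian model with rare outliers in which the Shapley test finds every attacked sensor, while any test with vanishing error must read on the order of $2^N/\sqrt N$ terms of limited precision. For this model we find the exact limiting tradeoff between terms and error. Finally, we construct a model in which the Shapley test is optimal and almost never errs, while any test that omits even one term does almost no better than guessing. The last two bounds cover adaptive, randomized and nonlinear tests.
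\end{abstract}

\section{Introduction}
After an attack on a sensor system is detected, one still has to decide which sensors were affected. The Shapley value \cite{Shapley} has been proposed for this purpose \cite{Hwang,Ameli}. It is expensive, since it calls for a separate classifier for every subset of sensors. Blum, Fang and Freytag \cite{BFF} proved that this expense buys nothing when the sensors are independent, and they asked for proofs covering dependent sensors. Here we find how much of the expense can be avoided under dependence.

Let $x=(x_1,\ldots,x_N)$ be the observations, with $N\ge 2$. The Shapley value of sensor $i$ is
\begin{equation}\label{shap}
\phi_i=\sum_{S\subseteq\cN\setminus\{i\}}w_S\big(v(S\cup\{i\})-v(S)\big),
\end{equation}
where:
\begin{itemize}
\item $\cN=\{1,\ldots,N\}$ indexes the sensors;
\item the weights $w_S=1/\big(N\binom{N-1}{|S|}\big)$ sum to one;
\item $f$ is the probability density function (pdf) or probability mass function (pmf) of the unattacked data, and $f_S$ is its marginal on $S$;
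\item $v(S)=-\ln f_S(x_S)$ is the classifier model of \cite{BFF}, with $v(\emptyset)=0$.
\end{itemize}
We call $v(S)$, $S\neq\emptyset$, a \emph{term}, and a \emph{multi-sensor term} if $|S|\ge2$. We take sensor 1 to be the sensor under test. Collecting terms in (\ref{shap}) gives
\begin{equation}\label{coef}
\phi_1=\sum_{T\ne\emptyset}c_Tv(T),\quad
c_T=\begin{cases}w_{T\setminus\{1\}},&1\in T,\\-w_T,&1\notin T.\end{cases}
\end{equation}
Every $1/c_T$ is a nonzero integer, and $\sum_{T\ni1}c_T=1$.

Write $h=1$ if sensor 1 is attacked and $h=0$ otherwise, each with probability $1/2$. The Shapley test decides $h=1$ when $\phi_1$ exceeds a threshold. Its probability of error with the best threshold is denoted $P_{e,\phi}$. As in \cite{BFF}, we measure the complexity of a test by its number of terms, because each term is a function that must be learned and evaluated. We ask how many terms a test needs in order to do as well as the Shapley test.

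We give four answers. The one-term identity of \cite{BFF} holds for a positive $f$ exactly when sensor 1 is independent of the others (Theorem~\ref{one}). For generic Gaussian data and $N\ge29$, a linear combination needs exactly $\binom N2$ multi-sensor terms (Theorem~\ref{gauss}). For a mixture of two Gaussians, an arbitrary test can need $\Theta(2^N/\sqrt N)$ noisy terms (Theorem~\ref{mix}). In general all $2^N-1$ terms can be needed, even when they are exact (Theorem~\ref{all}).

The Gaussian lower bound takes the most work. Counting dimensions shows that a generic quadratic form needs $\binom N2$ multi-sensor terms. This says nothing about the Shapley value, which is one specific form built from the very terms that we may use. We show that it is nevertheless as costly as a generic form.

\section{Literature Review}
\subsection{Shapley Value in Sensor Anomaly Localization}
Besides its theorem on independent sensors, \cite{BFF} gives a numerical example with two correlated sensors in which the Shapley test blames the wrong one. The closest later work is by Fang and Blum \cite{FB}, who use log-likelihood ratio classifiers. They prove the same equivalence under independence. For certain two-sensor models they prove that the Shapley and one-term tests differ, and that either can be the better one. Neither paper considers tests that use an intermediate number of terms.

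\subsection{Shapley Value with Information and Outlier Scores}
Seiler, Mase and Owen \cite{Seiler} study the log-probability game for an empirical pmf, including the case of a variable independent of the rest. Watson \emph{et al.} \cite{Watson} relate information-theoretic Shapley values to conditional independence. Mayrhofer and Filzmoser \cite{MF} obtain a cheap formula for Shapley values of the squared Mahalanobis distance. Their game replaces absent coordinates by their means instead of marginalizing them, so it differs from ours.

\subsection{Lower Bounds for the Shapley Value}
It is well known that computing the Shapley value of an arbitrary game requires all of its values. Bachrach \emph{et al.} \cite{Bachrach} give query lower bounds for approximating power indices. Uribarri and Matakos \cite{UM} determine, to leading order, the cost of computing all Shapley values of games with bounded interaction order. These bounds concern computing a number for a game chosen adversarially from a class. In our setting the game is generated by a known sensor distribution, and a competing test need only make good decisions. We know of no earlier lower bound for this problem.

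Our examples borrow standard ingredients. Theorem~\ref{mix} combines the contaminated normal model \cite{Tukey}, the search for a consistent sensor subset used in secure state estimation \cite{Mishra}, and the usual argument that a single hidden subset is hard to find. Theorem~\ref{all} combines additive secret sharing with the device of attaching an independent variable to each subset of sensors, as in the theory of the $I$-measure \cite{Yeung}.

\section{Analytical Results}
\subsection{When One Term Suffices}
We start with the converse of Theorem III.1 of \cite{BFF}.

\begin{theorem}\label{one}
Let $f$ be a positive pdf on $\mathbb R^N$ or a positive pmf on a product set. Then $\phi_1$ is almost everywhere a function of $x_1$ alone if and only if $x_1$ is independent of $(x_2,\ldots,x_N)$ under $f$. In that case $\phi_1=v(\{1\})$.
\end{theorem}
\begin{proof}
For $S\subseteq\cN\setminus\{1\}$ put $\ell_S=f_{S\cup\{1\}}/(f_{\{1\}}f_S)$, so that $\ell_\emptyset=1$ and
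\[
\phi_1=v(\{1\})-\sum_Sw_S\ln\ell_S .
\]
Independence makes every $\ell_S$ equal to one.

Conversely, fix $x_1$ and suppose that $\prod_S\ell_S^{w_S}$ equals a constant $c$ for almost all $(x_2,\ldots,x_N)$. The arithmetic-geometric mean inequality gives
\[
c\le\sum_Sw_S\ell_S,\qquad 1/c\le\sum_Sw_S/\ell_S .
\]
The first sum has mean one under the marginal law of $(x_2,\ldots,x_N)$. The second has mean one under its conditional law given $x_1$. Hence $c=1$ and the first inequality is an equality almost everywhere. This forces every $\ell_S$ to equal $\ell_\emptyset=1$. Taking $S=\cN\setminus\{1\}$ gives independence.
\end{proof}

\subsection{Gaussian Sensors}
The next theorem rests on three assumptions.
\begin{enumerate}
\item The unattacked data are zero-mean Gaussian with covariance $\Sigma\succ0$, and $N\ge4$.
\item Under hypothesis $h$, a constant vector $d_h$ is added to the data. The first entry of $d_0$ is zero and that of $d_1$ is nonzero. The other entries are unrestricted.
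\item The competing test decides $h=1$ when a \emph{linear score} $\psi=b_0+\sum_Sb_Sv(S)$ exceeds a threshold. The real coefficients may depend on $\Sigma$ in any way, but not on the data or the attack.
\end{enumerate}
Let $m(\psi)$ count the multi-sensor terms with $b_S\neq0$. Let $P_{e,\psi}$ be the error of the competing test with its threshold optimized for the attack. Put
\[
L=2^{\lfloor(N-2)/3\rfloor}.
\]

\begin{theorem}\label{gauss}
Under assumptions 1--3, the following hold for Lebesgue almost every $\Sigma$.

(a) Some linear score using only single sensors and pairs equals $\phi_1$ for all $x$. It has $m(\psi)\le\binom N2$.

(b) Suppose that
\begin{equation}\label{few}
m(\psi)<\frac{L}{L+1}\binom N2 .
\end{equation}
Then no threshold test on $\psi$ agrees almost everywhere with a nonconstant threshold test on $\phi_1$. Moreover, for every $\epsilon>0$ there is an attack with $P_{e,\phi}<\epsilon$ and $P_{e,\psi}>1/2-\epsilon$.

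For $N\ge29$, condition (\ref{few}) is equivalent to $m(\psi)<\binom N2$, so the count in (a) is exactly optimal.
\end{theorem}

Let $K_S=K_S(\Sigma)$ be the inverse of the principal submatrix $\Sigma_S$, padded with zeros to size $N\times N$. Up to additive constants,
\[
v(S)=\tfrac12x^\top K_Sx,\quad \phi_1=\tfrac12x^\top Qx,\quad Q=\sum_Tc_TK_T .
\]
We must show that $Q$ is not a combination of a few of the $K_S$. We will move $\Sigma$ along a line on which each $K_T$ has its own pole. The first lemma supplies the direction of that line. It is a weighted analogue of the classical rank theorem for inclusion matrices \cite{Gottlieb}, with weights chosen to give exponentially many levels.

\begin{lemma}\label{slice}
For $N\ge4$ there are positive integers $z_1,\ldots,z_N$ and $L$ distinct numbers $s$ such that, for each of these $s$, the products $t_jt_l$ with $j<l$ are linearly independent functions on
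\[
X(N,s)=\Big\{t\in\{0,1\}^N:\sum_jz_jt_j=s\Big\}.
\]
\end{lemma}
\begin{proof}
Take $z_1=z_2=1$ and $z_n=2^{\lfloor n/3\rfloor-1}$ for $n\ge3$. This is the nondecreasing sequence $1,1,1,1,1,2,2,2,4,4,4,\ldots$. Put $Z_n=z_1+\cdots+z_n$. For $n\ge4$ and $p\in\{0,1,2\}$, let
\[
I_p(n)=\mathbb Z\cap[\,Z_n-Z_{n-p},\;Z_{n-p}\,].
\]
We have
\begin{equation}\label{len}
|I_2(n)|=2Z_{n-2}-Z_n+1=z_{n+1}.
\end{equation}
Indeed, the last two expressions equal one at $n=4$. Passing from $n$ to $n+1$ increases the middle one by $2z_{n-1}-z_{n+1}=z_{n+2}-z_{n+1}$.

Let $\mu_p(n,s)$ be the dimension of the space of functions on $X(n,s)$ given by polynomials of degree at most $p$, and set $\mu_{-1}=0$. We claim that
\begin{equation}\label{hilb}
\mu_p(n,s)\ge\binom np\quad\text{for all }s\in I_p(n).
\end{equation}
For $n=4$ all weights are one. The set $X(4,s)$ is nonempty for $0\le s\le4$. The four coordinates are linearly independent on it for $1\le s\le3$. For $s=2$, the six products are the indicators of its six points. This proves (\ref{hilb}) for $n=4$.

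For the induction step write $z=z_{n+1}$. The last coordinate splits $X(n+1,s)$ into copies of $X(n,s)$ and $X(n,s-z)$. Restrict the polynomials of degree at most $p$ to one of these parts. The kernel of the restriction contains $t_{n+1}P$, respectively $(1-t_{n+1})P$, for every $P$ of degree at most $p-1$. Therefore
\begin{equation}\label{rec}
\mu_p(n+1,s)\ge\mu_p(n,s')+\mu_{p-1}(n,s'')
\end{equation}
for either ordering $(s',s'')$ of $s$ and $s-z$.

Let $s\in I_p(n+1)$. If $p\ge1$, the definition shows that both $s$ and $s-z$ lie in $I_{p-1}(n)$. For every $p$, monotonicity of the weights gives $s\ge\min I_p(n)$ and $s-z\le\max I_p(n)$. The interval $I_p(n)\supseteq I_2(n)$ has at least $z$ elements by (\ref{len}), so it cannot lie strictly between $s-z$ and $s$. Thus it contains one of them, which we take as $s'$. Now (\ref{rec}) and Pascal's rule prove (\ref{hilb}).

Finally take $s\in I_2(N)$. There are $z_{N+1}=L$ such values, and each exceeds every $z_j$ with $j\le N$. On $X(N,s)$,
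\[
1=\frac1s\sum_jz_jt_j,\qquad t_j^2=t_j=\frac1{s-z_j}\sum_{l\ne j}z_lt_jt_l .
\]
So the $\binom N2$ products span all functions of degree at most two. By (\ref{hilb}) they are independent.
\end{proof}

\begin{lemma}\label{span}
Let $F$ be a family of nonempty subsets with $(L+1)|F|<L\binom N2$. Let $W(\Sigma)$ be the span of the diagonal matrices and the matrices $K_S(\Sigma)$, $S\in F$. Then $Q(\Sigma)\notin W(\Sigma)$ for almost every $\Sigma\succ0$.
\end{lemma}
\begin{proof}
Suppose that $Q\in W$ on a set of positive measure. Let $\nu$ be the largest dimension of $W(\Sigma)$. The set $\mathcal U$ on which it is attained is open and dense in the positive definite cone, since the generators of $W$ are rational in $\Sigma$. Form the matrix whose columns are these generators and $Q$, written as vectors. Its minors of order $\nu+1$ are rational functions vanishing on a set of positive measure, so they vanish identically. Hence
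\begin{equation}\label{inW}
Q(\Sigma)\in W(\Sigma)\quad\text{for all }\Sigma\in\mathcal U .
\end{equation}

\emph{Choosing a line.} For $A\succ0$, $y\in\mathbb R^N$ and $T\neq\emptyset$, put
\[
u_T=K_T(A)y,\qquad s_T=y^\top K_T(A)y .
\]
Let $\mathcal B$ be the space of symmetric matrices $B(s)$ with zero diagonal whose entries are real polynomials in $s$ of degree less than $L$. It has dimension $L\binom N2$. Consider the linear map on $\mathcal B$ given by
\begin{equation}\label{map}
B\longmapsto\big(u_T^\top B(s_T)u_T\big)_{T\neq\emptyset}.
\end{equation}
First take $A=I$ and $y_j=\sqrt{z_j}$. Then $s_T=\sum_{j\in T}z_j$. If $t$ is the indicator vector of $T$, the entry of (\ref{map}) indexed by $T$ is
\[
2\sum_{j<l}B_{jl}(s_T)\,y_jy_l\,t_jt_l .
\]
If all these entries vanish, Lemma~\ref{slice} shows that $B(s)=0$ at $L$ distinct values of $s$, so $B=0$. Thus (\ref{map}) is injective at this $(A,y)$. By continuity it is injective on a neighborhood.

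The $s_T$ are pairwise distinct rational functions of $(A,y)$, as one sees by setting $A=I$. We can therefore fix $(A,y)$ in that neighborhood such that $A\in\mathcal U$ and the numbers $s_T$ are all distinct.

\emph{Taking residues.} For all large $s$, the matrix $\Sigma(s)=A-yy^\top/s$ lies in $\mathcal U$. The Sherman--Morrison formula gives
\[
K_T(\Sigma(s))=K_T(A)+\frac{u_Tu_T^\top}{s-s_T}.
\]
For $B\in\mathcal B$, it follows that $\tr\big(B(s)K_T(\Sigma(s))\big)$ equals
\[
R_T(s)=\tr\big(B(s)K_T(A)\big)+\frac{u_T^\top B(s)u_T}{s-s_T}.
\]
Since $(s-s_T)R_T(s)$ is a polynomial of degree at most $L$, the identity $R_T\equiv0$ imposes at most $L+1$ homogeneous linear conditions on $B$. As $(L+1)|F|<\dim\mathcal B$, some nonzero $B\in\mathcal B$ has $R_S\equiv0$ for every $S\in F$.

This $B(s)$ also has zero diagonal, so it is orthogonal to $W(\Sigma(s))$. By (\ref{inW}), $\sum_Tc_TR_T(s)=0$ for all large $s$, and hence as a rational function. Its residue at $s_T$ is $c_Tu_T^\top B(s_T)u_T$, and $c_T\ne0$. Thus $B$ is in the kernel of (\ref{map}), a contradiction.
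\end{proof}

\begin{proof}[Proof of Theorem~\ref{gauss}]
There are finitely many families $F$. So almost every $\Sigma$ satisfies the conclusion of Lemma~\ref{span} for all of them and has no zero entry. Fix such a $\Sigma$.

(a) The matrices $K_{\{j\}}$ span the diagonal matrices. Off the diagonal, $K_{\{j,l\}}$ is nonzero exactly at $(j,l)$ and $(l,j)$. These matrices therefore span all symmetric matrices, including $Q$. The constant is matched by $b_0$.

(b) For $1\notin S$, with conditional moments taken under $f$,
\[
x^\top(K_{S\cup\{1\}}-K_S)x=\frac{(x_1-E[x_1\mid x_S])^2}{\operatorname{Var}(x_1\mid x_S)}.
\]
These forms are nonnegative, and those with $|S|\le1$ have no common nonzero root. Thus $Q\succ0$. Up to a constant, $\psi=\frac12x^\top Mx$ with $M=\sum_Sb_SK_S$. By (\ref{few}) and Lemma~\ref{span},
\begin{equation}\label{key}
M-\lambda Q\text{ is diagonal}\ \Longrightarrow\ \lambda=0 .
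\end{equation}

A Shapley test that is not almost everywhere constant has the form $x^\top Qx>\tau$ with $\tau>0$. Suppose that $x^\top Mx>\tau'$ agrees with it almost everywhere. By continuity, $x^\top Mx=\tau'$ on the ellipsoid $x^\top Qx=\tau$, so $M=(\tau'/\tau)Q$. Then (\ref{key}) gives $M=0$ and the second test is constant, a contradiction.

To construct the attack, let $\lambda$ be the minimum of $x^\top Mx$ subject to $x^\top Qx=1$, so that $M-\lambda Q\succeq0$. There are two cases.

Suppose first that some $e_0$ with first entry zero has $e_0^\top Qe_0=1$ and $e_0^\top Me_0>\lambda$. By slightly enlarging and perturbing a minimizer, we obtain $e_1$ with nonzero first entry such that
\[
e_1^\top Qe_1>e_0^\top Qe_0,\qquad e_1^\top Me_1<e_0^\top Me_0 .
\]
Take $d_h=ae_h$ and let $a\to\infty$. Under hypothesis $h$, $2\phi_1/a^2\to e_h^\top Qe_h$ and $2\psi/a^2\to e_h^\top Me_h$ in probability. Hence $P_{e,\phi}\to0$. Let $\gamma$ be the midpoint of the two limits of $2\psi/a^2$. The false alarm probability of the competing test tends to one uniformly over thresholds below $\gamma a^2/2$. Its miss probability tends to one uniformly over the remaining thresholds. Hence $P_{e,\psi}\to1/2$.

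Otherwise the positive semidefinite form $M-\lambda Q$ vanishes on $\{x_1=0\}$, so only its $(1,1)$ entry can be nonzero. By (\ref{key}), $\lambda=0$ and $\psi$ depends only on $x_1$. Now $d_0=0$ and $d_1=(1/a,a,0,\ldots,0)$ give the same two limits.

Finally, (\ref{few}) is equivalent to $m(\psi)<\binom N2$ whenever $L\ge\binom N2$. This holds for $N=29,30,31$, where $L=512$. From there on, increasing $N$ by three doubles $L$ and less than doubles $\binom N2$.
\end{proof}

The attack in (b) depends on $\psi$. The conclusion is that no cheaper linear score matches the Shapley test against all attacks, although it may be better against some. Linearity cannot be dropped from this theorem. The exact values of $v(\{j\})$ and $v(\{1,j\})$ almost surely determine $x$ up to sign, and hence determine $\phi_1$.

\subsection{Gaussian Sensors with Rare Outliers}
From now on the competitor is a \emph{general test}. It knows $f$ and the attack model, may be randomized, may choose each term after seeing the earlier ones, and may process them in any way. It sees the data only through the terms it reads. We will use the following fact twice. Given the random seed and all terms except $v(T)$, one can tell whether the test reads $v(T)$, and if it does not, one knows its entire run.

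Fix $N\ge3$, $1\le k\le N/2$ and $\eta>0$, and put $r=N-k-1$. Fix an $N\times r$ matrix $H$, and write $H_S$ for its rows in $S$. We require the square matrix $[H_S\ e]$ to be nonsingular whenever $|S|=r+1$ and $e$ is a nonzero $0/1$ vector. Almost every $H$ qualifies, since each of these determinants is a nonzero polynomial in $H$. Taking $e$ to be a unit vector shows that any $r$ rows of $H$ are independent. For $a>0$ we assume the following.
\begin{enumerate}\setcounter{enumi}{3}
\item With probability $1-e^{-a}$ the unattacked data are $a^2H\theta+\omega$, where the state $\theta$ and the noise $\omega$ are independent standard Gaussian vectors. With probability $e^{-a}$ they are zero-mean Gaussian with covariance $a^4I$.
\item The attack adds the constant $a$ to every sensor in a set $D$, which is independent of the unattacked data.
\item Each term is observed with its own independent error, drawn once and uniformly from $[-\eta,\eta]$. The Shapley values are computed from these noisy terms.
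\end{enumerate}

\begin{theorem}\label{mix}
Under assumptions 4--6, let $a\to\infty$.

(a) For every $D$ with $|D|\le k$, the probability that $\{i:\phi_i>a/N\}=D$ tends to one.

(b) Let $D$ be uniform among the $k$-sets containing sensor 1 when $h=1$, and among the other $k$-sets when $h=0$. Put $J=\binom{N-1}{k-1}$. For $0\le m\le J$, the least error probability of a general test reading at most $m$ terms tends to
\begin{equation}\label{trade}
\frac12\Big(1-\frac mJ\Big).
\end{equation}
\end{theorem}
\begin{proof}
Outside an event of probability $e^{-a}$, we have $x=a^2H\theta+\omega+a\ind_D$. Fix $\theta$ and $\omega$. The noiseless terms satisfy
\[
e^{-v(S)}=(1-e^{-a})e^{-g_S}+e^{-a-g_S'},
\]
where, with $C_S=a^4H_SH_S^\top+I$,
\begin{align*}
g_S&=\tfrac12\ln\det(2\pi C_S)+\tfrac12x_S^\top C_S^{-1}x_S,\\
g_S'&=\tfrac{|S|}2\ln(2\pi a^4)+\tfrac12\|H_S\theta\|^2+o(1).
\end{align*}
The log determinant is $O(\ln a)$, and
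\begin{equation}\label{ridge}
x_S^\top C_S^{-1}x_S=\min_\beta\big(\|\beta\|^2+\|x_S-a^2H_S\beta\|^2\big).
\end{equation}
There are three kinds of nonempty sets $S$.

If $|S|\le r$, then $H_SH_S^\top$ is invertible. Since $x/a^2\to H\theta$, we have $g_S=O(\ln a)$, the first component dominates, and
\begin{align}
v(S)={}&\tfrac12\ln\det(2\pi C_S)\nonumber\\
&+\tfrac12\theta^\top H_S^\top(H_SH_S^\top)^{-1}H_S\theta+o(1).\label{small}
\end{align}

If $|S|>r$ and $S$ meets $D$, then $(\ind_D)_S$ is outside the column space of $H_S$. By (\ref{ridge}), $g_S$ grows at least as a positive multiple of $a^2$. The second component dominates, and
\begin{equation}\label{dirty}
v(S)=a+\tfrac{|S|}2\ln(2\pi a^4)+\tfrac12\|H_S\theta\|^2+o(1).
\end{equation}

If $|S|>r$ and $S\cap D=\emptyset$, taking $\beta=\theta$ in (\ref{ridge}) gives $v(S)=O(\ln a)$.

(a) In all three cases, with or without the bounded errors,
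\[
v(S)/a\to\ind[|S|>r]-\chi(S),
\]
where $\chi(S)=\ind[|S|>r,\ S\cap D=\emptyset]$. By symmetry, the first game on the right gives each sensor the Shapley value $1/N$. Adding a sensor of $D$ never increases $\chi$, and it decreases $\chi$ at $S=\cN\setminus D$. Adding a sensor outside $D$ never decreases $\chi$, and it increases $\chi$ at any set of $r$ other unattacked sensors. So the limit of $\phi_i/a$ is strictly above $1/N$ for $i\in D$ and strictly below $1/N$ otherwise.

(b) When $|D|=k$, the only set of the third kind is $\cN\setminus D$. Define $\bar v(S)$ by (\ref{small}) for $|S|\le r$ and by (\ref{dirty}) for all $|S|>r$, dropping the $o(1)$. This vector does not depend on $D$. Let $\bar P$ be its law after the errors of assumption 6 are added. Let $P_D$ be the law of the actual noisy terms.

Shifting a uniform variable on $[-\eta,\eta]$ by $\Delta$ changes its law by at most $|\Delta|/(2\eta)$ in total variation. So, after the coordinate $\cN\setminus D$ is deleted, the distance between $P_D$ and $\bar P$ is at most
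\[
e^{-a}+E_{\theta,\omega}\min\Big\{1,\sum_{S\ne\cN\setminus D}\frac{|v(S)-\bar v(S)|}{2\eta}\Big\}.
\]
By dominated convergence, the maximum $\delta_a$ of this bound over $D$ tends to zero.

Fix a test and let $E_D$ be the event that it reads the term $\cN\setminus D$. The event that it avoids this term and gives the wrong answer for $D$ does not depend on this term. Hence
\[
P_D(\text{error})\ge\bar P(\text{wrong answer for }D)-\bar P(E_D)-\delta_a .
\]
Average over $D$. The first quantity on the right averages to $1/2$. Every $D$ has prior probability at most $1/(2J)$, because $\binom{N-1}k\ge J$. Also $\sum_D\bar P(E_D)\le m$. The error is therefore at least $1/2-m/(2J)-\delta_a$.

For the matching test, choose $m$ different $k$-sets containing sensor 1 and read the terms of their complements. Decide $h=1$ if one of them is below $a/2$. In the limit, this test has no false alarms and detection probability $m/J$.
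\end{proof}

For $k=\lfloor N/2\rfloor$ we have $J=\Theta(2^N/\sqrt N)$. The errors in assumption 6 would not cause such a cost without the outliers. For any Gaussian model, the matrices $K_{S\cup\{1\}}-K_S$ lie in the hyperplane $\{K:\tr(\Sigma K)=1\}$. By Carath\'eodory's theorem, $Q$ is a convex combination of at most $N(N+1)/2$ of them. So $N(N+1)$ noisy terms give the exact $\phi_1$ to within $2\eta$.

\subsection{Arbitrary Dependence}
The last result uses exact classifiers and the simplest attack in \cite{BFF}, a constant added to sensor 1 alone.

\begin{theorem}\label{all}
For every $N\ge2$ and $\epsilon>0$ there is a pmf $f$ on $\mathbb R^N$ with the following property. Let the attack add $h$ to $x_1$ and leave the other sensors unchanged. Then the Shapley test has the least error among all tests based on $x$, and $P_{e,\phi}\le\epsilon$. Every general test that reads at most $2^N-2$ terms has error at least $1/2-\epsilon$.
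\end{theorem}
\begin{proof}
Choose integers $q\ge\max\{2,1/(2\epsilon)\}$ and $n\ge2^N/\epsilon$. Below, $R$, $S$ and $T$ range over the nonempty subsets of $\cN$. Let $\xi=(\xi_T)$ have independent entries uniform on $\{1,\ldots,n\}$, and define the integers
\[
p_\xi(S)=\ind[1\in S]\sum_T\xi_T-\frac{\xi_S}{c_S},\qquad p_\xi(\emptyset)=0 .
\]
Since $\sum_{S\ni1}c_S=1$, we have $\sum_Sc_Sp_\xi(S)=0$. Thus $p_\xi$ is a mask that cancels in $\phi_1$. We now realize it through marginal probabilities.

M\"obius inversion of the function $V\mapsto p_\xi(\cN)-p_\xi(\cN\setminus V)$ gives integers $\alpha_R(\xi)$ with
\[
p_\xi(S)=\sum_{R:\,R\cap S\neq\emptyset}\alpha_R(\xi).
\]
Choose an integer $\alpha_0$ such that $\alpha_0+\alpha_R(\xi)\ge0$ for all $R$ and $\xi$. Given $\xi$, draw independent variables $U_R$, each uniform on $\{1,\ldots,q^{\alpha_0+\alpha_R(\xi)}\}$. The tuple $(\xi,(U_R)_{R\ni j})$ has finitely many values. Give them distinct labels in $[0,1)$, and let $y_j$ be the label drawn. The vector $y_S$ encodes exactly $\xi$ and those $U_R$ for which $R$ meets $S$. So minus the logarithm of its probability is a constant depending on $S$, plus $p_\xi(S)\ln q$.

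Independently, let $P(G=g)=(1-1/q)q^{-g}$ for $g=0,1,\ldots$. Let $f$ be the law of $(y_1+G,y_2,\ldots,y_N)$. Under either hypothesis the data lie in the support of $f$, and $\lfloor x_1\rfloor=G+h$. Hence, for constants $\kappa_S$,
\begin{equation}\label{mask}
\frac{v(S)}{\ln q}=\kappa_S+\ind[1\in S]\Big(G+h+\sum_T\xi_T\Big)-\frac{\xi_S}{c_S}.
\end{equation}
It follows that $\phi_1$ is a constant plus $(G+h)\ln q$. The likelihood ratio of the full data is $0$ if $\lfloor x_1\rfloor=0$ and $q$ otherwise. So a threshold on $\phi_1$ gives the optimal test, whose error is $1/(2q)\le\epsilon$.

Fix $T$. By (\ref{mask}), the terms other than $v(T)$ are functions of $(\xi_S)_{S\ne T}$ and $\xi_T+G+h$. The laws of $\xi_T$ and $\xi_T+1$ are at total variation distance $1/n$. So the joint laws of these terms under the two hypotheses are at distance at most $1/n$.

Order the subsets in any fixed way. Given a test that always leaves a term unread, let $E_T$ be the event that it decides $h=1$ and that $T$ is the first unread subset in this order. This event is determined by the seed and the terms other than $v(T)$. Its probabilities under the two hypotheses therefore differ by at most $1/n$. Summing over $T$, the detection probability exceeds the false alarm probability by at most $2^N/n\le\epsilon$. The error is thus at least $1/2-\epsilon/2$.
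\end{proof}

Access to the raw readings does not help a test that relies on the classifiers to interpret them. To see this, draw the labels independently and uniformly from $[0,\Lambda]$ and withhold them from the test. They are almost surely distinct modulo one, so (\ref{mask}) is unchanged. Given all the other variables, $x$ is then uniform on $[0,\Lambda]^N$, shifted by $G+h$ in its first coordinate. Since $E[G+h]\le2$, revealing $x$ weakens the lower bound, averaged over the labels, by at most $2/\Lambda$.

\section{Numerical Results}
Table~\ref{tab} evaluates the bounds for three network sizes. The entries come from the formulas above and involve no simulation. The two Gaussian bounds differ by only two terms at $N=20$.

\begin{table}[t]
\centering
\caption{Terms needed to match the Shapley test. The Gaussian columns count multi-sensor terms. The outlier column is $J$ for $k=N/2$.}
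\label{tab}
\begin{tabular}{rrrrr}
\toprule
&\multicolumn{2}{c}{Gaussian}&Rare&Arbitrary\\
$N$&Lower&Upper&outliers&dependence\\
\midrule
10&36&45&126&1{,}023\\
20&188&190&92{,}378&1{,}048{,}575\\
30&435&435&77{,}558{,}760&1{,}073{,}741{,}823\\
\bottomrule
\end{tabular}
\end{table}

For $N=30$ and $k=15$, (\ref{trade}) shows that the best test reading one million terms has a limiting error of about $0.494$. The Shapley test has limiting error zero. In this example $\phi_i/a$ tends to $(1+1/J)/N$ at attacked sensors and to $(1-1/J)/N$ at the others. The decision rests on a relative margin of about $1.3\times10^{-8}$, so an estimate of the Shapley value can be very accurate and still useless for localization. These are limits as $a\to\infty$, and we make no claim for moderate $a$.

\section{Conclusion}
We have determined how far the reduction of \cite{BFF} from $2^N-1$ terms to one can be carried under dependence. For generic Gaussian data, single sensors and pairs reproduce the Shapley value, and for $N\ge29$ no linear score does so with fewer multi-sensor terms. With rare outliers and classifiers of limited precision, the cost of any comparable test can be exponential. Without assumptions on the distribution, not even one term can be saved. Thus any guarantee that a truncated or sampled Shapley calculation preserves the probability of error must restrict the sensor model.

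Several questions remain. We have not settled the exact Gaussian count for every $N<29$. The coefficients in Theorem~\ref{gauss}(a) are computed once from $\Sigma$, and we have not bounded the cost of doing so. It would also be useful to have matching bounds at moderate attack magnitudes and for the likelihood ratio classifiers of \cite{FB}.

\begin{thebibliography}{99}
\bibitem{Shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953, pp. 307--317.
\bibitem{Hwang} C. Hwang and T. Lee, ``E-SFD: Explainable sensor fault detection in the ICS anomaly detection system,'' \emph{IEEE Access}, vol. 9, 2021.
\bibitem{Ameli} M. Ameli \emph{et al.}, ``Unsupervised multi-sensor anomaly localization with explainable AI,'' in \emph{Artificial Intelligence Applications and Innovations}, 2022.
\bibitem{BFF} R. S. Blum, X. Fang, and F. Freytag, ``On using the Shapley value for anomaly localization: A statistical investigation,'' arXiv:2507.21023, 2025.
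\bibitem{FB} X. Fang and R. S. Blum, ``Statistical analysis of using the Shapley value for sensor anomaly localization with accurate classifiers,'' arXiv:2606.00867, 2026.
\bibitem{Seiler} B. B. Seiler, M. Mase, and A. B. Owen, ``What makes you unique?'' arXiv:2105.08013, 2021.
\bibitem{Watson} D. S. Watson, J. O'Hara, N. Tax, R. Mudd, and I. Guy, ``Explaining predictive uncertainty with information theoretic Shapley values,'' arXiv:2306.05724, 2023.
\bibitem{MF} M. Mayrhofer and P. Filzmoser, ``Multivariate outlier explanations using Shapley values and Mahalanobis distances,'' arXiv:2210.10063, 2022.
\bibitem{Bachrach} Y. Bachrach, E. Markakis, E. Resnick, A. D. Procaccia, J. S. Rosenschein, and A. Saberi, ``Approximating power indices: Theoretical and empirical analysis,'' \emph{Auton. Agents Multi-Agent Syst.}, vol. 20, 2010.
\bibitem{UM} G. Uribarri and A. Matakos, ``The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP,'' arXiv:2612.00325, 2026.
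\bibitem{Tukey} J. W. Tukey, ``A survey of sampling from contaminated distributions,'' in \emph{Contributions to Probability and Statistics}. Stanford Univ. Press, 1960.
\bibitem{Mishra} S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, ``Secure state estimation against sensor attacks in the presence of noise,'' arXiv:1510.02462, 2015.
\bibitem{Yeung} R. W. Yeung, ``A new outlook on Shannon's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 3, 1991.
\bibitem{Gottlieb} D. H. Gottlieb, ``A certain class of incidence matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 17, 1966.
\end{thebibliography}
\end{document}
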